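# Learning Local Manifold Dimensions with Unconditional Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational autoencoders (VAEs) trained on low-dimensional data tend to use few latent coordinates. Zheng, He, Qiu and Wipf identified this number, at global optima, with the data dimension when the data occupy a single copy of $\mathbb R^r$. The available guarantee for unions of manifolds needs a modified architecture, one chart per manifold, and as many latents as the sum of the dimensions. We prove that the ordinary diagonal Gaussian VAE suffices. The manifolds may have any topology and any positive dimensions, they may intersect, and the latent size need only reach the largest dimension. We compute the optimal loss up to $o(1)$, and show that all optimal solutions recover both the local dimension and the data distribution. These results place no bound on the Lipschitz constants of the networks. Under a fixed bound, we show that the latent size must instead reach the bi-Lipschitz embedding dimension. Every closed manifold then costs an additional $\log\log(1/\gamma)$, where $\gamma$ is the decoder variance, and forces an additional encoder variance to vanish.

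## 1 Introduction

A variational autoencoder [3, 4] can switch off a latent coordinate by matching its posterior to the prior. Dai and Wipf [5] argued that the number of coordinates left on should equal the dimension of the data. Koehler et al. [6] showed that driving the loss to $-\infty$ does not guarantee this, so the rate of divergence matters.

Zheng et al. [1] therefore studied global optima at a fixed decoder variance $\gamma$, and then let $\gamma\to0$. Their Theorem 1 concerns $L$-Lipschitz networks and data on a manifold in $\mathbb R^d$ diffeomorphic to $\mathbb R^r$. It states that the optimal loss is $(d-r)\log\gamma+O(1)$, that exactly $r$ encoder variances vanish, and that the reconstruction error is $O(\gamma)$. (As in their proof, the loss here is twice the negative ELBO.) The hypothesis excludes circles, spheres, and data whose dimension varies between samples. For the last case they proposed conditioning on labels and left the theory open.

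The strongest later result we know is due to Lu et al. [2]. They treat finitely many manifolds, each diffeomorphic to some $\mathbb R^{r_i}$, using $\kappa\ge\sum_i r_i$ latents. They show that a gated model, VAEase, finds the local dimensions with reconstruction error $o(1)$. They also give a dataset, a point together with a line, on which the ordinary VAE does not adapt. This leaves open which data the ordinary VAE can handle, and what role the Lipschitz bound plays.

Our contributions are as follows.

1. Section 2 shows that the ordinary VAE learns local dimensions on unions of manifolds of arbitrary topology, whenever these dimensions lie between $1$ and $\kappa$. We obtain the constant term of the loss, the leading constant of the reconstruction error, and recovery of the distribution. The condition on the dimensions is also necessary for this value of the loss.
2. Section 3.1 finds the exact latent size needed under a fixed Lipschitz bound.
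3. Section 3.2 shows that, under such a bound, the first two conclusions of [1] fail on every closed manifold, and determines the correction.

The paper is theoretical, and the proofs are in the appendices.

## 2 Learning the Local Dimension of the Data

### 2.1 Models and Data

We write $\omega$ for the data distribution on $\mathbb R^d$ and $\mathbb E$ for expectation over $x\sim\omega$. Throughout, $\ell=\log(1/\gamma)$. The model is that of [1], with its Lipschitz constant made explicit.

**Definition 1 ($\kappa$-simple VAE with budget $L$).** The prior is $p(z)=N(0,I_\kappa)$, the encoder is $q(z|x)=N(\mu(x),\operatorname{diag}\sigma^2(x))$, and the decoder is $N(g(z),\gamma I_d)$. The means $\mu$ and $g$ are $L$-Lipschitz, and $\sigma$ is any positive Borel function. Budget $L=\infty$ allows Lipschitz maps with any constant.

Let $R(x)=\int|x-g(z)|^2q(z|x)\,dz$ be the reconstruction error. The negative ELBO $\mathcal L_\gamma$ satisfies

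$$
2\mathcal L_\gamma=d\log(2\pi\gamma)+\mathbb EF,\qquad
F=\frac{R}{\gamma}+|\mu|^2+\sum_{j=1}^\kappa(\sigma_j^2-1-\log\sigma_j^2).\tag{1}
$$

**Definition 2 (Optimal families and active dimensions).** Let $\mathcal L^*_{\gamma,L}$ be the infimum of $\mathcal L_\gamma$ at budget $L$. A family of models indexed by $\gamma$ is *optimal* if $\mathcal L_\gamma-\mathcal L^*_{\gamma,L}\to0$ as $\gamma\to0$. For any fixed threshold in $(0,1)$, coordinate $j$ is *active* at $x$ if $\sigma_j^2(x)$ is below the threshold. Parenthesized indices sort the coordinates at each $x$, so that $\sigma_{(1)}(x)\le\dots\le\sigma_{(\kappa)}(x)$.

Optimal families always exist, and every family of exact global minimizers is optimal. Since $\sigma$ can be altered on a null set that moves with $\gamma$, we state limits in $\omega$-probability.

**Definition 3 (Data on a union of manifolds).** We assume that $\mathbb E|x|^2<\infty$ and that $\omega$ is carried by countably many disjoint Borel sets $P_n$, of masses $\pi_n>0$, such that:

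- $P_n$ is $B_n$-bi-Lipschitz equivalent to a subset of $[0,1]^{r_n}$, where $B_n\ge1$ and $0\le r_n\le d$;
- $\omega$ has a density $f$ with respect to $\nu=\sum_n\mathcal H^{r_n}|_{P_n}$, where $\mathcal H^k$ is Hausdorff measure;
- $\mathbb E|\log f|<\infty$ and $\sum_n\pi_n\log(B_n/\pi_n)<\infty$.

The *local dimension* is $r(x)=r_n$ on $P_n$. We set $\bar r=\mathbb E\,r(x)$ and $h=-\mathbb E\log f$.

The quantity $h$ is the entropy studied in [7, 8]. Given a density with $\mathbb E|\log f|<\infty$, the definition covers every finite union of compact $C^1$ submanifolds, including ones that cross or contain one another. With a finite second moment, it also covers every bi-Lipschitz image of a Borel subset of $\mathbb R^r$. Some density assumption is needed in [1] as well, since a measure on an $r$-manifold could be concentrated on a curve.

### 2.2 Analysis of the Ordinary VAE

**Theorem 1 (Learning local dimensions and the distribution).** *Let $\omega$ satisfy Definition 3 with $1\le r(x)\le\kappa$ almost surely, and let $L=\infty$. As $\gamma\to0$, every optimal family satisfies the following.*

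*(i) The loss is*
$$2\mathcal L_\gamma=(d-\bar r)\log(2\pi\gamma)+2h+o(1).$$

*(ii) In probability, $\sigma_{(j)}(x)\to0$ for $j\le r(x)$, while $\sigma_{(j)}(x)\to1$ and $\mu_{(j)}(x)\to0$ for $j>r(x)$. In particular, exactly $r(x)$ coordinates are active with probability tending to one.*

*(iii) The reconstruction error satisfies $\mathbb E\,|R(x)/\gamma-r(x)|\to0$.*

*(iv) The aggregated posterior $\bar q=\mathbb E\,q(\cdot|x)$ satisfies $\mathrm{KL}(\bar q\|p)\to0$, and the generated distribution converges weakly to $\omega$. Moreover, in probability,*
$$\hat f(x):=(2\pi\gamma)^{-r(x)/2}e^{-|\mu(x)|^2/2}\prod_{j=1}^\kappa\sigma_j(x)\longrightarrow f(x).$$

*Conversely, suppose $\omega$ satisfies Definition 3 and is not a point mass. If some family satisfies (i), then $1\le r(x)\le\kappa$ almost surely.*

We outline the argument, which is given in Appendix A. For the upper bound, we cut the data into nearly flat cells and give each cell an interval of the first latent axis. That coordinate both identifies the cell and carries one of its degrees of freedom, so no label or gate is needed.

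For the structure of optima, we write the excess loss as a relative entropy. When it vanishes, the residual $|x-g(z)|^2/\gamma$ must be asymptotically $\chi^2_{r(x)}$ conditionally on $x$. The same residual must also agree with a quadratic polynomial in the encoder noise whose leading coefficients are $1-\sigma_j^2$. This forces $r(x)$ of these coefficients to tend to one and the others to zero.

The constant term in (i) is essential for the count. For uniform data on a square, take a curve of length $O(\gamma^{-1/2})$ passing within $\sqrt\gamma$ of every point. Parametrize it at constant speed by $z_1\in[0,1]$, and set $\sigma_1=\gamma$. This achieves $2\mathcal L_\gamma=(d-2)\log\gamma+O(1)$ with only one active coordinate.

Since $\mathcal L^*_{\gamma,L}$ decreases to $\mathcal L^*_{\gamma,\infty}$ as $L\to\infty$, Theorem 1 also applies to minimizers under finite budgets $L(\gamma)$ that grow fast enough.

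We close the section with a comparison to earlier work. Relative to [2], Theorem 1 removes the gating and the single-chart assumption. It lowers the latent size from $\sum_i r_i$ to $\max_i r_i$ and sharpens the error from $o(1)$ to $(\bar r+o(1))\gamma$. Their theorem permits one zero-dimensional component, and their negative example for the VAE uses it, in agreement with our converse. They also define activity by the rate $\sigma_j^2=O(\gamma)$, whereas Theorem 1 follows [1] in requiring only that the variance vanish. Section 3 gives individual rates.

Dai and Wipf [5] constructed one sequence of full-covariance models that recovers $\omega$ on a single chart. Part (iv) holds for every optimal family, with diagonal covariances. The zero-or-one pattern in (ii) is the polarized regime assumed in [10], and [12] derived a density formula of the type in (iv) by local approximation.

Three ingredients of the proof have precedents. The lower bound is a weighted Shannon lower bound (see [7]). Cutting a manifold to avoid topological obstructions appears in [9]. The link between diagonal posteriors and orthogonal decoder Jacobians, which guides our construction, is studied in [10, 11].

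## 3 On the Choice of Lipschitz Budget

We now keep $L$ finite and fixed as $\gamma\to0$, as in [1]. Topology is known to obstruct continuous autoencoders [9, 13]. We determine its effect on the VAE for the following class of data.

**Definition 4 (Regular data).** The support $\mathcal X$ is a finite union of compact smooth submanifolds $M_i$, with or without boundary, of dimensions $r_i\ge0$. The measure is $\omega=\sum_i\omega_i$, where $\omega_i$ has a density on $M_i$ bounded above and away from zero. We require $\omega(M_i\cap M_j)=0$ for $i\ne j$. Let $\kappa_0$ be the least $m\ge1$ for which $\mathcal X$ has a bi-Lipschitz embedding in $\mathbb R^m$.

Thus $\max_i r_i\le\kappa_0\le d$, and $r(x)=r_i$ for almost every $x\in M_i$.

### 3.1 The Impact of the Latent Size

**Theorem 2 (The latent size needed at a fixed budget).** *Let the data be regular.*

*(i) If $\kappa<\kappa_0$, then $\mathcal L^*_{\gamma,L}\to+\infty$ for every finite $L$.*

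*(ii) If $\kappa\ge\kappa_0$, then for every sufficiently large finite $L$, every optimal family satisfies*
$$2\mathcal L_\gamma=(d-\bar r)\log\gamma+o(\ell),\qquad \mathbb ER=o(\gamma\ell),$$
$$\mathbb E\Big[\sum_{j\le r(x)}\big|\log(\sigma_{(j)}^2/\gamma)\big|+\sum_{j>r(x)}\big|\log\sigma_{(j)}^2\big|\Big]=o(\ell).$$

*(iii) If in addition $r(x)=\kappa_0$ almost surely, these three error terms improve to $O(1)$, $O(\gamma)$ and $O(1)$.*

Part (iii) is the single-chart situation of [1], for compact data. In the general case (ii), exactly $r(x)$ variances are $\gamma^{1+o(1)}$ and the rest are $\gamma^{o(1)}$. The latter may still tend to zero slowly, and the next result shows that sometimes one of them must.

### 3.2 The Additional Cost of a Closed Manifold

**Theorem 3 (Closed manifolds need one more coordinate).** *Let the data be regular, with $\mathcal X=M$ a compact manifold without boundary of dimension $r\ge1$. Let $L$ be finite.*

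*(i) For every $\kappa$,*
$$2\mathcal L^*_{\gamma,L}\ge(d-r)\log\gamma+\log\ell-O(1).$$
*Every family whose loss is bounded above has $\sigma_{(r+1)}^2=O(1/\ell)$ outside a set of mass $O(1/\ell)$.*

*(ii) If $M$ embeds smoothly in $\mathbb R^m$, $\kappa\ge m$, and $L$ is large enough, then*
$$2\mathcal L^*_{\gamma,L}\le(d-r)\log\gamma+(m-r)\log\ell+O(1).$$
*If $\kappa\ge m+r+1$, then for any $\eta>0$ the coefficient $m-r$ can be replaced by $1+\eta$, provided $L$ is large enough depending on $\eta$.*

*(iii) If $m=r+1$ in (ii), the bounds match up to $O(1)$. Every optimal family then has $\mathbb ER=O(\gamma)$. Up to factors whose logarithms are bounded in $L^1(\omega)$, its sorted variances are*
$$(\underbrace{\gamma,\dots,\gamma}_{r},\ 1/\ell,\ 1,\dots,1).$$

Part (iii) covers spheres, tori and closed orientable surfaces. On these manifolds, counting active coordinates returns $r+1$ at a large fixed budget and $r$ at an unrestricted one.

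The reason is a parity argument. A coordinate with variance much larger than $1/\ell$ explores the whole range of encoder means often enough that the decoder must ignore it there. If all but $r$ coordinates behaved this way at $x$, those $r$ would distinguish $x$ from every other point of $M$. But a map from a closed $r$-manifold to $\mathbb R^r$ has even degree, so it can do this at very few points. Appendix C makes this quantitative.

Variances of order $1/\ell$ were previously found by Kalinin [14] for data consisting of two points. Theorem 3 shows that connected data force the same scale.

## 4 Conclusion

Without a bound on its Lipschitz constants, the ordinary VAE learns local dimensions and the data distribution on unions of positive-dimensional manifolds, using no more latents than the largest dimension. With a fixed bound, it needs the embedding dimension, and closed manifolds cause an overcount.

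These results concern the population loss and say nothing about whether training finds the optima. We also leave open the exact coefficient of $\log\ell$ at a given finite $L$ for manifolds that do not embed as hypersurfaces.

## References

[1] Y. Zheng, T. He, Y. Qiu, D. Wipf. Learning manifold dimensions with conditional variational autoencoders. NeurIPS 2022. arXiv:2302.11756.

[2] Y. Lu, X. Zhu, T. He, D. Wipf. Sparse autoencoders, again? ICML 2025. arXiv:2506.04859.

[3] D. Kingma, M. Welling. Auto-encoding variational Bayes. ICLR 2014.

[4] D. Rezende, S. Mohamed, D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. ICML 2014.

[5] B. Dai, D. Wipf. Diagnosing and enhancing VAE models. ICLR 2019. arXiv:1903.05789.

[6] F. Koehler, V. Mehta, C. Zhou, A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. arXiv:2112.06868.

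[7] G. Koliander, G. Pichler, E. Riegler, F. Hlawatsch. Entropy and source coding for integer-dimensional singular random variables. arXiv:1505.03337.

[8] J. P. Vigneaux. Typicality for stratified measures. arXiv:2212.10809.

[9] M. Kvalheim, E. Sontag. Why should autoencoders work? arXiv:2310.02250.

[10] M. Rolínek, D. Zietlow, G. Martius. Variational autoencoders pursue PCA directions (by accident). CVPR 2019.

[11] P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. NeurIPS 2022.

[12] A. Nakagawa, K. Kato, T. Suzuki. Quantitative understanding of VAE as a non-linearly scaled isometric embedding. arXiv:2007.15190.

[13] J. Batson, C. G. Haaf, Y. Kahn, D. Roberts. Topological obstructions to autoencoding. arXiv:2102.08380.

[14] S. V. Kalinin. The structure of variational autoencoder latent spaces and its consequences for representation and optimization. arXiv:2611.19972.

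[15] J. R. Dorronsoro. A characterization of potential spaces. Proc. Amer. Math. Soc. 95, 1985.

[16] H. Federer. *Geometric Measure Theory*. Springer, 1969.

# Appendix

We use two results from [16]. Kirszbraun's theorem (2.10.43) extends a Lipschitz map from a subset of one Euclidean space into another without increasing its constant. Lemma 3.2.18 states that, for any $\epsilon>0$, a measurable $k$-rectifiable set of finite $\mathcal H^k$ measure is, up to a null set, a countable disjoint union of $(1+\epsilon)$-bi-Lipschitz images of compact subsets of $\mathbb R^k$.

Throughout, $\gamma$ is sufficiently small, and products such as $\sigma\xi$ are coordinatewise.

## A Proof of Theorem 1

**Summary of the proof.**

1. Section A.1 decomposes the data into nearly flat pieces.
2. Sections A.2 and A.3 prove matching bounds on the loss, which gives (i).
3. Sections A.4 and A.5 derive (ii)–(iv) and the converse from (i) alone.

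### A.1 Nearly flat pieces

Discarding an $\omega$-null set, assume $0<f<\infty$ on every $P_n$. Enlarge $B_n$ so that $|x|\le B_n$ on $P_n$. This preserves Definition 3, because $\sup_{P_n}|x|\le|x'|+\sqrt d\,B_n$ for every $x'\in P_n$. The function $V=\log(B_n/\pi_n)$ on $P_n$ is then $\omega$-integrable.

Fix $\epsilon\in(0,1/4)$. Constants in $O(\epsilon)$ depend only on $d$. Apply Federer's lemma to each $P_n$, subdivide according to the value of $f$, and use inner regularity. This gives finitely many disjoint compact sets $K_b$ of positive mass with the following properties:

- Each $K_b$ lies in one $P_n$ and is $(1+\epsilon)$-bi-Lipschitz equivalent to a compact set $K_b'\subset\mathbb R^{r_n}$.
- On each $K_b$ we have $\sup f\le(1+\epsilon)\inf f$.
- The remainder $U=\bigcup_nP_n\setminus\bigcup_bK_b$ satisfies

$$\mathbb E\big[1_U\,(V+|\log f|+\log(1/\epsilon))\big]\le\epsilon.\tag{2}$$

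For a data point $x$ and $y\in\mathbb R^d$, put $G_t(x,y)=(2\pi t)^{-r(x)/2}e^{-|x-y|^2/2t}$.

**Lemma 1.** *There are Borel functions $\lambda=\lambda_\gamma$ with values in $(0,1]$ such that $\mathbb E\log\lambda\to0$ and*
$$\int\lambda(x)G_t(x,y)\,\nu(dx)\le1\qquad\text{for all }y\in\mathbb R^d,\ 0<t\le\sqrt\gamma.\tag{3}$$

*Proof.* Let $P\subset P_n$, put $k=r_n$, and let $\varphi:P\to\mathbb R^k$ be $B$-bi-Lipschitz. Extend $\varphi$ to a $B$-Lipschitz map on $\mathbb R^d$. Then $|x-y|\ge|\varphi(x)-\varphi(y)|/B$, and the image of $\mathcal H^k|_P$ is at most $B^k$ times Lebesgue measure. Hence $\int_PG_t(x,y)\,\nu(dx)\le B^{2k}$.

Set $\lambda=(1-2\epsilon)(1+\epsilon)^{-2d}$ on the sets $K_b$, and $\lambda=\epsilon\pi_nB_n^{-2d}$ on $U\cap P_n$. The set $U$ contributes at most $\epsilon$ to (3), and a set $K_b$ nearest to $y$ contributes at most $1-2\epsilon$. The other sets $K_b$ are at a distance from $y$ that is bounded below independently of $y$. Together they contribute at most $\epsilon$ once $t\le t(\epsilon)$.

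By (2), $\mathbb E\log(1/\lambda)=O(\epsilon)$. Now let $\epsilon\to0$ slowly enough that $\sqrt\gamma\le t(\epsilon)$. ∎

### A.2 A lower bound on the loss

For a model of finite loss, consider the following densities with respect to $\nu(dx)\,dz$:
$$Q(x,z)=f(x)q(z|x),\qquad W(x,z)=\lambda(x)G_\gamma(x,g(z))p(z).$$
We have $\int Q=1$, and $\int W\le1$ by (3). Expanding the logarithm gives

$$D:=\int Q\log\frac QW=\mathcal L_\gamma-\frac{d-\bar r}2\log(2\pi\gamma)-h-\mathbb E\log\lambda.\tag{4}$$

Jensen's inequality gives $D\ge-\log\int W\ge0$. Since $\lambda$ does not depend on the model, this proves the lower bound in (i).

### A.3 An upper bound on the loss

**Cells.** Fix $\epsilon$. We partition the data into cells $E_i$, on each of which $r(x)$ is a constant $k_i$. Each cell has a weight $w_i>0$, a chart $u_i:E_i\to[\epsilon,1-\epsilon]^{k_i}$, and an $s_i$-Lipschitz map $T_i:[0,1]^{k_i}\to\mathbb R^d$ with $T_i(u_i(x))=x$. In both cases below, $T_i$ is a Kirszbraun extension of the inverse chart.

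For a set $K_b$ of dimension $k$, let $N$ be the number of half-open grid cubes of side $\delta$ that meet $K_b'$. By compactness, $N\delta^k\le(1+\epsilon)\operatorname{vol}(K_b')$ for small $\delta$. Each such cube, rescaled into $[\epsilon,1-\epsilon]^k$, gives a cell with
$$s_i=\frac{(1+\epsilon)\delta}{1-2\epsilon},\qquad w_i=\frac{(1-\epsilon)\,\omega(K_b)}{N}.$$
On this cell, $s_i^k/w_i\le e^{O(\epsilon)}\nu(K_b)/\omega(K_b)\le e^{O(\epsilon)}/f(x)$.

Each nonempty $U\cap P_n$ forms one further cell, with $s_i=2B_n$ and $w_i=\epsilon\pi_nB_n^{-2}$.

Write $i=i(x)$ for the cell containing $x$. Then $\sum_iw_i\le1$, and both $\log s_i$ and $\log w_i$ are $\omega$-integrable. Using (2),

$$\mathbb E\log(s_i^{k_i}/w_i)\le h+O(\epsilon),\qquad A:=\sum_iw_i\sup|T_i|^2<\infty.\tag{5}$$

**Means.** Choose disjoint intervals $I_i=(c_i,c_i+w_i)\subset(0,1)$, and let $\Phi$ be the standard normal distribution function. When $\Phi(z_1)\in I_i$, define
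$$g(z)=T_i\Big(\frac{\Phi(z_1)-c_i}{w_i},\ \Phi(z_2),\dots,\Phi(z_{k_i})\Big),$$
and set $g=0$ elsewhere. This is where we use $1\le k_i\le\kappa$.

For $x\in E_i$, write $k=k_i$ and $v=u_i(x)$. Set $\mu_1=\Phi^{-1}(c_i+w_iv_1)$ and $\mu_j=\Phi^{-1}(v_j)$ for $2\le j\le k$. For $j>k$, set $\mu_j=0$ and $\sigma_j=1$. The Gaussian tail bound gives $|\mu|^2\le2\kappa\log(1/(\epsilon w_i))$, which is integrable.

**Reconstruction error.** If $|z_1-\mu_1|<\epsilon w_i$, then $\Phi(z_1)\in I_i$, and so

$$|x-g(z)|^2\le s_i^2\Big[\frac{(\Phi(z_1)-\Phi(\mu_1))^2}{w_i^2}+\sum_{j=2}^k(\Phi(z_j)-\Phi(\mu_j))^2\Big].\tag{6}$$

On the complementary event, for $\sigma_1\le1/2$, the ratio of the posterior and prior densities of $z_1$ is at most
$$\sigma_1^{-1}e^{\mu_1^2}e^{-(\epsilon w_i)^2/4\sigma_1^2}\le32\,e^{\mu_1^2}(\epsilon w_i)^{-4}\sigma_1^3.$$
The prior expectation of $\sup_{z_2,\dots,z_\kappa}|g(z)|^2$ is at most $A$. The contribution of this event to $R(x)$ is therefore at most

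$$64\,(|x|^2+A)\,e^{\mu_1^2}(\epsilon w_i)^{-4}\sigma_1^3.\tag{7}$$

**Variances.** We compare two choices. The first is
$$\sigma_1=\frac{\sqrt\gamma\,w_i}{s_i\Phi'(\mu_1)},\qquad \sigma_j=\frac{\sqrt\gamma}{s_i\Phi'(\mu_j)}\quad(2\le j\le k).$$
For each fixed $x$, (6) and (7) give $\limsup R/\gamma\le k$. Since $2\log\Phi'(t)=-t^2-\log2\pi$, substitution in (1) yields

$$\limsup_{\gamma\to0}\,(F-k\ell)\le2\log(s_i^k/w_i)-k\log2\pi.\tag{8}$$

The second choice supplies an integrable upper bound. Put
$$J(x)=4+\kappa s_i^2w_i^{-2}+64(|x|^2+A)e^{\mu_1^2}(\epsilon w_i)^{-4},$$
and take $\sigma_j^2=\gamma/J$ for $j\le k$. Then $R\le\gamma$, so $F-k\ell\le1+|\mu|^2+k\log J$. The right side is integrable and independent of $\gamma$.

At each $x$, use the choice with smaller $F$. The reverse Fatou lemma, together with (5) and (8), gives
$$\limsup_{\gamma\to0}\,(\mathbb EF-\bar r\ell)\le2h-\bar r\log2\pi+O(\epsilon).$$

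**Lipschitz means.** So far $\mu$ and $g$ are only Borel. Fix $\gamma$. Since $\mathbb ER$ and $\mathbb E|x|^2$ are finite, $g\in L^2(\bar q)$. Approximating $g$ in this space by a Lipschitz map changes the loss arbitrarily little.

Once $g$ is Lipschitz, and with $\sigma$ fixed, the loss is continuous in $\mu\in L^2(\omega)$. Hence $\mu$ can be made Lipschitz as well. Letting $\epsilon\to0$ completes (i).

### A.4 The conditional law of the residual

From here on, assume only Definition 3 and that a family satisfies (i). By (4), $D\to0$. Hence $\int W\to1$, and Pinsker's inequality gives

$$\|Q-W\|_1\to0.\tag{9}$$

Put $m_t(x)=\int G_t(x,g(z))p(z)\,dz$. Integrating out $z$ in (9) shows that $\lambda m_\gamma\to f$ in $L^1(\nu)$.

**Lemma 2.** *For every fixed $\beta>1$, we have $\lambda m_{\beta\gamma}\to f$ in $L^1(\nu)$.*

*Proof.* Define
$$(\mathcal Su)(x)=\int_{\{r(x')=r(x)\}}G_{(\beta-1)\gamma}(x,x')\,u(x')\,\nu(dx').$$
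By (3), $\|\lambda\mathcal Su\|_1\le\|u\|_1$. When $r(x')=r(x)$, completing the square gives
$$G_{(\beta-1)\gamma}(x,x')\,G_\gamma(x',y)=G_{\beta\gamma}(x,y)\,G_{(\beta-1)\gamma/\beta}\Big(x',\frac{x+(\beta-1)y}\beta\Big).$$
Multiply by $\lambda(x')$, integrate in $x'$ using (3), and average over $y=g(z)$ with $z\sim p$. The result is $\mathcal S(\lambda m_\gamma)\le m_{\beta\gamma}$.

Next, $\liminf\mathcal Sf\ge f$ almost everywhere. Indeed, on a set $K_b$ from Section A.1, $\mathcal Sf$ is at least $(1+\epsilon)^{-2d}$ times a Gaussian mollification of $f1_{K_b}$ in the chart. This mollification converges almost everywhere by Lebesgue differentiation. The sets $K_b$ have total mass at least $1-\epsilon$, and $\epsilon$ is arbitrary.

Since $\lambda\to1$ in probability, dominated convergence now gives
$$\|(f-\lambda m_{\beta\gamma})_+\|_1\le\|(f-\lambda\mathcal Sf)_+\|_1+\|f-\lambda m_\gamma\|_1\to0.$$
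Finally, $\int\lambda m_{\beta\gamma}\,d\nu\le1=\int f\,d\nu$ by (3), so the negative part also tends to zero. ∎

Let $Y=|x-g(z)|^2/\gamma$. For $0<s<1/2$ and $\beta=(1-2s)^{-1}$,

$$e^{sY}G_\gamma(x,g(z))=\beta^{r(x)/2}G_{\beta\gamma}(x,g(z)).\tag{10}$$

It suffices to prove the remaining claims along a subsequence of any given sequence $\gamma\to0$. By (9) and Lemma 2, we can choose one such that, for almost every $x$,
$$\lambda(x)\to1,\qquad \int|Q(x,z)-W(x,z)|\,dz\to0,\qquad m_{\beta\gamma}(x)\to f(x)\ \text{ for all rational }\beta\ge1.$$

Fix such an $x$ and put $k=r(x)$. Let $W(\cdot|x)$ be $W(x,\cdot)$ normalized to a probability density. By (10), for every rational $s\in(0,1/2)$,
$$\int e^{sY}W(z|x)\,dz=\beta^{k/2}\,\frac{m_{\beta\gamma}(x)}{m_\gamma(x)}\longrightarrow(1-2s)^{-k/2}.$$
Because $Y\ge0$, these bounds give tightness of $Y$ and uniform integrability of each $e^{sY}$. A moment generating function on an interval determines the law. Hence $Y$ converges in law to $\chi^2_k$ under $W(\cdot|x)$, where $\chi_0^2=0$.

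The same holds under $q(\cdot|x)$, since the total variation distance between the two conditional laws tends to zero. Moreover, $\log(Q/W)\to0$ in $q(\cdot|x)$-probability.

### A.5 Identifying the active dimensions

Write $z=\mu+\sigma\xi$ with $\xi\sim N(0,I_\kappa)$. Direct expansion gives $2\log(Q/W)=Y-\Pi(\xi)$, where
$$\Pi(\xi)=\sum_j\big[(1-\sigma_j^2)\xi_j^2-2\mu_j\sigma_j\xi_j\big]+2\log(\lambda\hat f/f).$$
Consequently $\Pi(\xi)$ converges in law to $\chi^2_k$.

**Lemma 3.** *Suppose a sequence of polynomials $\sum_{j\le\kappa}(a_j\xi_j^2+b_j\xi_j)+c$ converges in law to $\chi_k^2$. Then its coefficients are bounded. At every limit point, exactly $k$ of the $a_j$ equal one and all other coefficients vanish.*

*Proof.* If the coefficients were unbounded, dividing by their norm would produce a nonzero limiting polynomial that vanishes almost surely. This is impossible.

At a limit point, equality of log moment generating functions reads
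$$sc+\sum_j\Big[\frac{s^2b_j^2}{2(1-2sa_j)}-\frac12\log(1-2sa_j)\Big]=-\frac k2\log(1-2s)$$
for small $s$. Differentiating gives an identity of rational functions. The derivative of a rational function has no residues, so for $a\ne0$ the left side has residue $-\frac12\#\{j:a_j=a\}$ at $s=1/(2a)$.

Thus $k$ of the $a_j$ equal one and the rest are zero. Comparing variances gives $b=0$, and comparing means gives $c=0$. ∎

Applied to $\Pi$, Lemma 3 proves (ii), the convergence $\hat f\to f$, and the inequality $r(x)\le\kappa$.

**Reconstruction error.** Convergence in law gives $\liminf R(x)/\gamma\ge r(x)$ almost everywhere. In the other direction, Jensen's inequality, (10) and (3) give
$$\frac{s\,\mathbb ER}\gamma-\frac{\bar r}2\log\beta-D=\int Q\log\frac{e^{sY}\beta^{-r(x)/2}W}{Q}\le\log\int\lambda m_{\beta\gamma}\,d\nu\le0.$$
Letting $\gamma\to0$ and then $s\to0$ shows that $\limsup\mathbb ER/\gamma\le\bar r$. Since $\mathbb E(r(x)-R/\gamma)_+\to0$ by dominated convergence, (iii) follows.

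**Generated distribution.** The $z$-marginal of $W$ is at most $p$, so the log-sum inequality gives $\mathrm{KL}(\bar q\|p)\le D\to0$. Under $Q$, the mean squared distance between $g(z)$ and $x$ tends to zero. Therefore the law of $g(z)$ converges weakly to $\omega$, first for $z\sim\bar q$ and then, by Pinsker's inequality, for $z\sim p$. Adding noise of variance $\gamma$ does not change the limit. This completes (iv).

**The converse.** We have already shown $r(x)\le\kappa$. A piece of dimension zero is an atom $x_0$. There (ii) gives $q(\cdot|x_0)\to p$ in total variation, and (iii) gives $R(x_0)\to0$. The generated distribution then converges to the point mass at $x_0$, which by (iv) must equal $\omega$. ∎

## B Proof of Theorem 2

**Summary of the proof.**

1. Section B.1 shows that a moderate loss forces uniformly accurate reconstruction, which gives (i).
2. Section B.2 proves a lower bound that penalizes deviations from a target profile of variances.
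3. Section B.3 constructs models that match it.

In Appendices B and C, the positive constants $c,C$ may depend on the data, $\kappa$, $L$ and the chosen embeddings. They do not depend on $\gamma$ or on the model. Points in several $M_i$ are assigned to the first of them.

### B.1 Uniform reconstruction

Put $\alpha=1/(\kappa+2)$. Call $x\in\mathcal X$ *typical* if $F(x)\le\gamma^{-\alpha}$.

**Lemma 4.** *Suppose $\mathbb EF\le\gamma^{-\alpha/2}$. Then atypical points have mass at most $\gamma^{\alpha/2}$, and:*

*(a) $|g(\mu(x)+\sigma(x)\xi)-x|\le\gamma^c$ for every typical $x$ and every $\xi$ with $|\xi|^2\le\ell/8$;*

*(b) $|g(\mu(y))-y|\le\gamma^c$ for every $y\in\mathcal X$.*

*Proof.* The mass bound is Markov's inequality. A typical point has $R\le\gamma^{1-\alpha}$ and $\sigma_j^2\le C\gamma^{-\alpha}$ for all $j$.

Let $\eta$ be the minimum of $1$ and the error in (a). The error is at least $\eta/2$ on a ball around $\xi$ of radius $\eta\gamma^{\alpha/2}/C\le1$. On that ball the standard Gaussian density is at least $\gamma^{1/8}/C$. Therefore
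$$\eta^{\kappa+2}\le C\gamma^{7/8-\alpha(\kappa+2)/2}=C\gamma^{3/8},$$
which proves (a).

A ball of radius $t\le1$ centered in $\mathcal X$ has mass at least $t^d/C$. Hence every $y\in\mathcal X$ is within $C\gamma^{\alpha/(2d)}$ of a typical point. Part (b) follows, after decreasing $c$, from (a) with $\xi=0$ and the Lipschitz bounds. ∎

Suppose $\mathbb EF\le\gamma^{-\alpha/2}$ along a sequence $\gamma\to0$. By (b),
$$|x-y|\le L|\mu(x)-\mu(y)|+2\gamma^c\qquad(x,y\in\mathcal X).$$
By Arzelà–Ascoli, translates of $\mu$ converge along a subsequence to a bi-Lipschitz embedding of $\mathcal X$ in $\mathbb R^\kappa$. So if $\kappa<\kappa_0$, every model has $\mathbb EF>\gamma^{-\alpha/2}$ for small $\gamma$. With (1), this proves (i).

### B.2 A lower bound on the loss

Assume $\kappa\ge\max_ir_i$, and put $a_j(x)=-\log\sigma_{(j)}^2(x)$. A *target profile* is a vector $a^0(x)\in[0,\infty)^\kappa$ that depends only on $\gamma$ and on the manifold containing $x$, and has $a_j^0=\ell$ for $j\le r(x)$. Define
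$$\Delta=\mathbb E\Big[\frac R\gamma+\sum_j|a_j-a_j^0|\Big],\qquad\delta_j=\min\{(a_j^0-a_j)_+,\ a_j^0\}.$$

**Lemma 5.** *Every model of finite loss satisfies, for every target profile,*
$$\mathbb EF\ge\mathbb E\sum_ja_j^0+\frac\Delta2-2\,\mathbb E\sum_{j>r(x)}\delta_j-C.$$

*Proof.* We have $e^{-a}-1+a\ge|a|-1$ and $|a_j|=a_j^0+|a_j-a_j^0|-2\delta_j$. Thus $\Delta$ is finite, and by (1) it suffices to show

$$\mathbb E\sum_{j\le r(x)}\delta_j\le\frac\Delta4+C.\tag{11}$$

Give $x\in M_i$ the *type* $\tau=(i,n_0,n_1,\dots,n_\kappa)$, where $n_0=\lceil\log(1+R/\gamma)\rceil$ and $n_j=\lfloor\log\sigma_j\rfloor$. We bound the mass $\omega(\tau)$ of one type. Put $k=r_i$, $s_j=e^{n_j}$ and $\rho=\sqrt{\gamma e^{n_0}}$. Tile $\mathbb R^\kappa$ by boxes with sides $t_j=\max(s_j,\sqrt\gamma)$.

*Mass per tile.* Let $\bar g(v)$ be the average of $g$ over $v+\prod_j[-s_j,s_j]$. This function is $L$-Lipschitz. Suppose $x$ has type $\tau$ and $|v_j-\mu_j(x)|\le s_j$ for all $j$. Then the uniform density on the averaging box is at most $Cq(\cdot|x)$, so $|\bar g(v)-x|\le C\sqrt{R(x)}$.

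The center of the tile containing $\mu(x)$ is within $\sqrt{\kappa\gamma}$ of such a $v$. Hence all points of type $\tau$ encoded in one tile lie in a ball of radius $C\rho$. Their mass is at most $C\rho^k$.

*Number of tiles.* Let $\bar t_1\le\dots\le\bar t_\kappa$ be the numbers $\min(t_j,1)$ in increasing order. For $k\ge1$, cover $M_i$ by $C\bar t_k^{-k}$ balls of radius $\bar t_k$. Since $\mu$ is $L$-Lipschitz, the image of each ball meets at most $C\prod_{j\le k}(\bar t_k/\bar t_j)$ tiles. Consequently
$$\omega(\tau)\le C\rho^k\prod_{j\le k}\bar t_j^{-1},$$
which is also trivially true for $k=0$.

*Averaging over types.* For $j\le k$ we have $\log(\bar t_j^2/\gamma)\ge\delta_j-2$. Taking logarithms and expectations gives
$$\mathbb E\sum_{j\le r(x)}\delta_j\le2H(\tau)+d\,\mathbb En_0+C,$$
where $H$ is Shannon entropy.

The type is determined by $i$, the sorting permutation, $n_0$, and the integers $\lfloor-a_j/2\rfloor+\lfloor a_j^0/2\rfloor$. The last have absolute value at most $|a_j-a_j^0|/2+2$. For every $\eta>0$, an integer random variable $N$ satisfies $H(N)\le\eta\mathbb E|N|+C_\eta$, by comparison with a two-sided geometric law. Also $n_0\le\eta R/\gamma+C_\eta$. Subadditivity of entropy, with $\eta$ small, proves (11). ∎

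### B.3 An upper bound on the loss

**Lemma 6.** *Let $\iota:\mathcal X\to\mathbb R^m$ be bi-Lipschitz, with $m\le\kappa$, and let $c_0>0$. Let $S(x)\subset\{1,\dots,m\}$ and $\rho(x)\in[0,1]$ be Borel, with $|S(x)|=r(x)$. Suppose that whenever $|\iota x'-\iota x|<4\rho(x)$, we have*

$$|(\iota x'-\iota x)_{S(x)}|\ge c_0|\iota x'-\iota x|,\tag{12}$$

*and either $S(x')=S(x)$ or $\rho(x')=0$. Then for $L\ge L_0(\iota,c_0)$ some model satisfies*
$$\mathbb EF\le\bar r\ell+\mathbb E\big[1_{\rho>0}\,(m-r(x))\log(\ell/\rho^2)\big]+m\ell\,\omega\{\rho=0\}+C.$$

*Proof.* Consider the discs $Z_x=\{\iota x+v:\ v_{S(x)}=0,\ |v|\le\rho(x)\}$. Take $z\in Z_x$ and $z'\in Z_{x'}$, with $\rho(x)\ge\rho(x')$.

If $|\iota x-\iota x'|\ge4\rho(x)$, then $|z-z'|\ge|\iota x-\iota x'|/2$. Otherwise $(z-z')_{S(x)}=(\iota x-\iota x')_{S(x)}$, and (12) applies. In both cases $|x-x'|\le L_0|z-z'|$, with $L_0$ depending only on $\iota$ and $c_0$.

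Thus setting $g=x$ on $Z_x$ defines an $L_0$-Lipschitz map. Extend it to $\mathbb R^m$, and compose with the projection onto a ball containing $\mathcal X$. Take for $\mu$ a Lipschitz extension of $\iota$. Any further latents follow the prior and are ignored by the decoder.

If $\rho(x)=0$, give all $m$ coordinates variance $\gamma$, so that $R\le C\gamma$. Otherwise use variance $\gamma$ on $S(x)$ and $\rho^2/(4\ell)$ on the other coordinates. Removing the noise on $S(x)$ changes the output by at most $L\sqrt\gamma|\xi|$, where $\xi\sim N(0,I_m)$. The resulting latent point lies in $Z_x$ unless $|\xi|^2>4\ell$, an event of probability at most $2^{m/2}\gamma$. Since $g$ is bounded, again $R\le C\gamma$. Substitution in (1) proves the bound. ∎

Now take $m=\kappa_0$ and a bi-Lipschitz embedding $\iota$. By compactness of the Grassmannians, there is $c_0>0$ such that every $k$-dimensional subspace of $\mathbb R^m$ has a set $S$ of $k$ coordinates with $|v_S|\ge2c_0|v|$ on that subspace.

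Almost every $x$ is an interior point of one $M_i$ and lies in no other. By Rademacher's theorem, $\iota|_{M_i}$ is differentiable at almost every such $x$, and its differential is injective. Hence (12) holds for some $S$ of size $r(x)$ and all $x'$ near $x$.

Given $\eta>0$, inner regularity therefore provides disjoint compact sets $K_S$, of total mass at least $1-\eta$, on which (12) holds with the set $S$ up to a common radius. Let $\rho$ be a sufficiently small positive constant on these sets and zero elsewhere. Lemma 6 gives
$$\mathbb EF\le(\bar r+m\eta)\ell+O_\eta(\log\ell).$$
Since $L_0$ does not depend on $\eta$, optimal families have $\mathbb EF\le\bar r\ell+o(\ell)$.

Apply Lemma 5 with $a_j^0=0$ for $j>r(x)$. It gives $\mathbb EF\ge\bar r\ell+\Delta/2-C$. Hence $\Delta=o(\ell)$, which proves (ii).

For (iii), take $S=\{1,\dots,\kappa_0\}$ and $\rho=1$. Then $\mathbb EF\le\bar r\ell+C$, so $\Delta=O(1)$. ∎

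## C Proof of Theorem 3

**Summary of the proof.**

1. Section C.1 shows that $r$ Lipschitz coordinates can single out only a small set of points of $M$.
2. Section C.2 deduces that another variance must be $O(1/\ell)$.
3. Section C.3 gives the upper bounds.

### C.1 A quantitative parity argument

The square-function estimate in the next proof is a simple case of the theory in [15]. We include its derivation.

**Lemma 7.** *Let $u:M\to\mathbb R^r$ be $L$-Lipschitz, and let*
$$\Gamma=\{x\in M:\ |x-y|\le L|u(x)-u(y)|+\eta\ \text{ for all }y\in M\}.$$
*For small $\eta>0$, we have $\omega(\Gamma)\le C/\log(1/\eta)$, uniformly in $u$.*

*Proof.* Choose finitely many bi-Lipschitz charts $\chi:B(0,3)\to M$ such that the images of $B(0,1)$ cover $M$, and work in one of them. Let $\tilde u$ be a $C$-Lipschitz map on $\mathbb R^r$, supported in $B(0,3)$, that equals $u\circ\chi-u(\chi(0))$ on $B(0,2)$. Let $A_t$ be the convolution of its derivative with the $N(0,t^2I)$ density. Put
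$$E_t(v,w)=\tilde u(v+tw)-\tilde u(v)-tA_t(v)w.$$

Suppose $x=\chi(v)\in\Gamma$ with $|v|<1$, and let $\sqrt\eta\le t\le1$. Every $y\in M$ outside $\chi(B(v,t))$ has $|y-x|\ge t/C$. For small $\eta$, it follows that $|u(y)-u(x)|\ge ct$.

We claim that $|E_t(v,w)|\ge ct$ for some unit vector $w$. Otherwise, the straight-line homotopy from $\tilde u(v+tw)-\tilde u(v)$ to $tA_t(v)w$ has no zero on the unit sphere. Then $A_t(v)$ is invertible, and $u$ has degree $\pm1$ on $\chi(B(v,t))$ at the value $u(x)$. This value has no preimage outside that ball. So $u$, viewed as a map from $M$ to $\mathbb R^r\cup\{\infty\}$, has mod 2 degree one. This is impossible, because $u$ omits $\infty$.

The map $w\mapsto E_t(v,w)/t$ is $C$-Lipschitz. The claim therefore gives

$$\int_{\sqrt\eta}^1\int_{|w|\le1}|E_t(v,w)|^2\,dw\,\frac{dt}{t^3}\ge c\log(1/\eta).\tag{13}$$

On the other hand, for $|w|\le1$, the function $E_t(\cdot,w)$ is obtained from $\tilde u$ by the Fourier multiplier
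$$e^{itw\cdot\zeta}-1-it(w\cdot\zeta)e^{-t^2|\zeta|^2/2}.$$
Its modulus is at most $C\min(t^2|\zeta|^2,1)$. Since $\int_0^\infty\min(t^4|\zeta|^4,1)\,t^{-3}dt=|\zeta|^2$, Plancherel's theorem bounds the integral over $v\in\mathbb R^r$ of the left side of (13) by $C\|\nabla\tilde u\|_2^2\le C$.

Markov's inequality and the upper bound on the density of $\omega$ finish the proof. ∎

### C.2 A lower bound on the loss

By invariance of domain, $M$ does not embed in $\mathbb R^r$. Theorem 2(i) therefore covers $\kappa\le r$, and we may assume $\kappa>r$. We may also assume $\mathbb EF\le\gamma^{-\alpha/2}$. Otherwise the lower bound is immediate, and families with loss bounded above satisfy this assumption.

Let $C_1=8L^2\operatorname{diam}(M)^2$. Suppose $x$ is typical and $\sigma_{(r+1)}^2(x)\ge C_1/\ell$. Let $S$ index its $r$ smallest variances. For $y\in M$, let $z$ agree with $\mu(x)$ on $S$ and with $\mu(y)$ off $S$.

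Then $z=\mu(x)+\sigma(x)\xi$ with $|\xi|^2\le\ell/8$. By Lemma 4,
$$|x-y|\le|g(z)-g(\mu(y))|+2\gamma^c\le L|\mu_S(x)-\mu_S(y)|+2\gamma^c.$$
Apply Lemma 7 to each of the finitely many maps $\mu_S$, and add the mass of the atypical points. We obtain

$$\omega\{\sigma_{(r+1)}^2\ge C_1/\ell\}\le C/\ell.\tag{14}$$

Now use the target profile $a^0=(\ell,\dots,\ell,\log\ell,0,\dots,0)$, with $r$ entries equal to $\ell$. By (14),
$$\mathbb E\delta_{r+1}\le(\log C_1)_++C(\log\ell)/\ell\le C.$$
Lemma 5 then gives

$$\mathbb EF\ge r\ell+\log\ell+\Delta/2-C.\tag{15}$$

Together, (14) and (15) prove (i).

### C.3 Upper bounds on the loss

Let $\iota:M\to\mathbb R^m$ be a smooth embedding. Cover $M$ by finitely many small open geodesic balls, on each of which one set $S$ satisfies (12) for all pairs of points. Let $S(x)$ be the set attached to the first ball containing $x$.

Let $\Sigma$ be the union of the boundary spheres, and put $\rho(x)=c\operatorname{dist}(x,\Sigma)$. For small $c$, the condition $|\iota x'-\iota x|<4\rho(x)$ forces $x$ and $x'$ to lie in exactly the same balls. Thus Lemma 6 applies. Since $\omega\{\rho\le t\}\le Ct$, the function $\log(1/\rho)$ is integrable, and
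$$\mathbb EF\le r\ell+(m-r)\log\ell+C.$$
This is the first bound in (ii). When $m=r+1$, comparison with (15) shows that optimal families have $\Delta=O(1)$, which is (iii).

Finally, suppose $\kappa\ge m+r+1$. By Vitali's covering theorem, there is a finite disjoint union $K$ of small closed geodesic balls with $\omega(K)\ge1-\eta/m$. Translating the images of their charts apart gives a Lipschitz map $\varphi:M\to\mathbb R^r$ that is bi-Lipschitz on a neighborhood $K^+$ of $K$. Choose a Lipschitz function $\psi$ equal to $3$ on $K$ and to $0$ outside $K^+$.

Use the encoder mean $(\iota,\varphi,\psi)$. Replace $\rho(x)$ by $\min\{\rho(x),c\operatorname{dist}(x,K)\}$, and with the corresponding discs $Z_x$ from Lemma 6, define
$$
\tilde Z_x=\begin{cases}\mathbb R^m\times\{\varphi(x)\}\times[2,4],&x\in K,\\[2pt] Z_x\times\overline B\big((\varphi(x),\psi(x)),\rho(x)\big),&x\notin K.\end{cases}
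$$

For small $c$, we have $|x-x'|\le C\operatorname{dist}(\tilde Z_x,\tilde Z_{x'})$, with $C$ independent of $L$. There are three cases.

- If neither point is in $K$, this was shown in Lemma 6.
- If $x\in K$ and $x'\in K^+$, the distance is at least $|\varphi(x)-\varphi(x')|-c|x-x'|$.
- If $x\in K$ and $x'\notin K^+$, the last coordinates differ by at least one.

Hence $g=x$ on $\tilde Z_x$ extends to a bounded Lipschitz decoder.

On $K$, give the three blocks of coordinates variances $1$, $\gamma$ and $1/(4\ell)$. Off $K$, use variance $\gamma$ on $S(x)$ and $\rho^2/(4\ell)$ on the other $m+1$ coordinates. As in Lemma 6, $R\le C\gamma$. The function $\log(1/\rho)$ is integrable off $K$, so
$$\mathbb EF\le r\ell+\big[\omega(K)+(m+1)(1-\omega(K))\big]\log\ell+C\le r\ell+(1+\eta)\log\ell+C.$$
This proves the second bound in (ii). ∎
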